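# When is collapsing optimal? The sample cost of efficient graph matching between bipartite and unipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite-to-unipartite graph matching asks for the correspondence between the $n$ vertices of a graph and the rows of an $n\times m$ bipartite network whose columns are samples from an Ising model on that graph. One can collapse the bipartite network into an estimated graph and then match, or one can match directly. We determine how much direct matching gains for efficient algorithms. For a homogeneous high-temperature model on an Erdős–Rényi graph of polynomially large mean degree $d$, exhaustive search needs about $d$ columns, and estimating the edges needs about $d^2$. We give a polynomial-time algorithm that recovers the matching exactly from $\min\{d^2,dn^{2/3}\}$ columns, up to logarithmic factors. We prove that no algorithm making polynomially many statistical queries improves on this by a power of $n$. In that model of computation, collapsing is therefore optimal below degree $n^{2/3}$ and wasteful above it. For dense graphs the three sample sizes are $n$, $n^{5/3}$ and $n^2$. The result extends to any number of seeds, and the lower bound follows from a criterion that applies to arbitrary graphs.

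## 1 Introduction

The recovery of a hidden correspondence between the vertices of two networks, known as graph matching, is now well understood when both networks are unipartite and their edges are correlated. The information-theoretic thresholds are known (Wu et al., 2022), and there are polynomial-time algorithms when the correlation is a sufficiently large constant, or any constant in denser graphs (Mao et al., 2023; Ding and Li, 2023). Much less is known when one network is bipartite, as when a collaboration graph is to be aligned with a table of authors and the papers they cite.

Arroyo, Priebe and Lyzinski (2020) formulated this problem by letting the columns of the bipartite network be samples from a Markov random field on a relabeled copy of the unipartite graph. They asked whether the bipartite network should be collapsed into a graph before matching. A counting argument led them to suggest that matching is easier than estimating the graphical model, and their experiments favored direct matching. Their guarantees concern a maximum likelihood estimator that searches over all permutations, and for binary networks they hold as the number of columns grows with the graph fixed. Whether an efficient method provably gains from not collapsing was left open.

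Related work does not settle this question. Han et al. (2023) found minimax rates for aligning Gaussian covariance matrices, and left efficient estimation open. Liu et al. (2023) analyzed a spectral method for graph signals under eigenvalue gap conditions. Even et al. (2025) proved low-degree lower bounds for other permutation models. For pairs of correlated graphs, algorithms can exploit seeds or vertex attributes supplied from outside (Mossel and Xu, 2020; Wang et al., 2024; Huang et al., 2026).

This paper answers the question for the homogeneous Ising model on a random graph. The answer depends on the density. The row sums of the bipartite network reveal the degrees of the hidden graph long before any edge can be detected, and we show that they are worth about $n^{1/3}$ seeds. Above mean degree $n^{2/3}$, this gives a polynomial-time algorithm that matches every vertex at sample sizes where no estimate of an edge beats guessing. We then show that, for statistical query algorithms, there is no further polynomial gain at any density.

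The algorithm combines this observation with degree profiles (Czajka and Pandurangan, 2008; Ding et al., 2021). The closest precedent for its analysis is Wang et al. (2024), where many attributes compensate for a vanishing edge correlation. In our setting no attributes are given, and the number that can be extracted depends on the sample size. The main technical contribution is the lower bound, which shows that statistical queries cannot distinguish the vertices inside a cell of an approximately equitable partition.

## 2 Problem formulation

Let $A$ be the adjacency matrix of a graph on $[n]$, with columns $A_v$ and degrees $d_v$. We write $\ell=\log n$ and $\sigma(x)=1/(1+e^{-x})$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{L^q}$ the norm of a random variable. Constants $c,C>0$ depend only on fixed parameters and may change from line to line.

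### 2.1 The Ising model for the bipartite network

Let $X\in\{0,1\}^n$ have the law

$$\mu(x)\propto\exp\Big(\sum_v\beta_vx_v+\theta\sum_{u<v}A_{uv}x_ux_v\Big).\tag{1}$$

Given the other coordinates, $X_v$ equals one with probability $\sigma(h_v)$, where $h_v=\beta_v+\theta A_v^\top X$ is the local field.

A permutation $\pi$ sends vertex $v$ to row $\pi(v)$. We write $X^\pi$, $\mu^\pi$ and $W=A^\pi$ for the relabeled vector, law and graph. The bipartite network $B\in\{0,1\}^{n\times m}$ has independent columns with law $\mu^\pi$. The goal is to recover $\pi$ from $A$ and $B$.

In the *homogeneous random model* we fix $c_0>0$, $\beta\in\mathbb R$ and $0<|t|<4$, and take

$$A\sim G(n,p),\qquad n^{c_0}\le d:=np\le n/2,\qquad \theta=t/d,\qquad \beta_v=\beta.\tag{2}$$

The permutation $\pi$ is uniform. The values $\pi(1),\dots,\pi(s)$ are revealed as seeds, where $0\le s\le n/2$.

The bound $|t|<4$ is Dobrushin's high-temperature condition in these coordinates. Equal weights and $\beta=0$ give the model in Theorem 2 of Arroyo et al. (2020). We treat the parameters as known, and relax this in Section 3.2.

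### 2.2 Statistical query algorithms

A statistical query algorithm (Kearns, 1998; Feldman et al., 2017) accesses the columns through averages. It submits a function $\phi:\{0,1\}^n\to[0,1]$, and the oracle $\mathrm{VSTAT}(m)$ returns a number within

$$\max\Big\{\frac1m,\sqrt{\frac{P(1-P)}{m}}\Big\}$$

of $P=\mu^\pi(\phi):=\mathbb E[\phi(X^\pi)\mid A,\pi]$. This is the accuracy of an average over $m$ columns. Queries may be adaptive. We give the algorithm all of $A$ and unlimited computation, and restrict only the number of queries.

## 3 The sample cost of efficient matching

The following theorem is our main result. All proofs are in the Appendix. Define

$$m^\ast=\min\Big\{d^2,\ \frac{nd}{n^{1/3}+s}\Big\}.\tag{3}$$

**Theorem 1.** *Consider the model (2) as $n\to\infty$.*

1. *If $m\ge m^\ast\log^6n$, then Algorithm 1 runs in polynomial time and returns $\pi$ with probability $1-o(1)$. The same holds if $B$ is replaced by any $\mathrm{VSTAT}(m)$ oracle.*
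2. *Fix $\epsilon,D>0$. If $m\le n^{-\epsilon}m^\ast$, there is a $\mathrm{VSTAT}(m)$ oracle against which every algorithm making at most $n^D$ queries correctly matches at most $n^{1/3+\epsilon}$ unseeded vertices, with probability $1-o(1)$.*

Without seeds, Theorem 1 and Proposition 1 below give the following sample sizes, up to factors $n^{o(1)}$.

| Task | $d\le n^{2/3}$ | $d\ge n^{2/3}$ | $d\asymp n$ |
|---|---|---|---|
| Matching by exhaustive search | $d$ | $d$ | $n$ |
| Matching with polynomially many queries | $d^2$ | $dn^{2/3}$ | $n^{5/3}$ |
| Estimating edges from $B$ (lower bound) | $d^2$ | $d^2$ | $n^2$ |

The first part of the theorem holds for actual samples, so the gain over collapsing is unconditional. The second part is a theorem about a restricted model of computation. It does not exclude all polynomial-time algorithms, and there are problems on which spectral methods outperform statistical queries (Dudeja and Hsu, 2021).

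### 3.1 Matching via collapsing or exhaustive search

By *collapsing* we mean replacing $B$ with an estimate of the edge set of $W$. Forming the weighted projection $BB^\top$ loses nothing, because it is a sufficient statistic. The next proposition supplies the two benchmarks by standard arguments; compare Santhanam and Wainwright (2012) for its second part.

**Proposition 1.** *In the model (2) the following hold.*

1. *If $m\ge Cd\log n$, then with probability $1-o(1)$ the unique maximizer of $\pi'\mapsto\operatorname{sign}(t)\langle A^{\pi'},BB^\top\rangle$ is $\pi$. If $m=o(d\log n)$, every estimator equals $\pi$ with probability $o(1)$.*
2. *For every graph $\widehat W$ computed from $B$ and every pair $e$ of rows,*
$$\mathbb P(\widehat W_e=1\mid W_e=0)+\mathbb P(\widehat W_e=0\mid W_e=1)\ge1-C\sqrt m/d.$$

Thus for $m=o(d^2)$ the false positive and false negative rates of any collapsed graph sum to at least $1-o(1)$. When $d\ge n^{2/3+\epsilon}$, Algorithm 1 succeeds well inside this range.

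### 3.2 Matching via row sums and covariance profiles

Let $\alpha$ be the unique solution of $\alpha=\sigma(\beta+t\alpha)$, and put $\kappa=\alpha(1-\alpha)$ and $\gamma=\theta\kappa^2$. To first order, one extra neighbor changes the mean of a row by $\theta\alpha\kappa$, and an edge contributes $\gamma$ to a covariance.

The exponent has an informal explanation. Row means give the degrees to within $d/\sqrt m$. Since degrees fluctuate by $\sqrt d$, the rows can be sorted into about $\sqrt{m/d}$ classes. The covariance of a row with the sum over one class measures its number of neighbors in that class, with squared signal-to-noise ratio about $m/(nd)$. These measurements together identify the row once $\sqrt{m/d}\cdot m/(nd)$ is large, that is, once $m\gg dn^{2/3}$.

For a square matrix $M$, let $M^\circ$ be $M$ with its diagonal set to zero. Let $N=I-\frac1n\mathbf 1\mathbf 1^\top$, so that $MN$ subtracts the average column from each column of $M$.

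The basic step $\mathrm{Refine}(F,\widehat F)$ takes a matrix $F$ of vertex features and a matrix $\widehat F$ of row features. It computes the sample covariance $\widehat\Sigma$ of a fresh batch of columns, and the profiles

$$a_v=F^\top(AN)_v,\qquad b_w=\gamma^{-1}\widehat F^\top(\widehat\Sigma^\circ N)_w.$$

Each row $w$ selects a vertex $v$ maximizing $\langle a_v,b_w\rangle-\frac12\|a_v\|^2$. Vertices selected exactly once are matched to their rows, and the matching is completed arbitrarily. If $k$ rows select incorrectly, the result has at most $2k$ errors.

> **Algorithm 1. Unipartite to bipartite matching via covariance profiles**
>
> **Input:** $A$, $B$ and the seeds.
>
> Set $R_0=\sqrt{p(n^{1/3}+s)}$, $r=\lceil\sqrt d\,n^{-1/3}\rceil$ and $L=\lceil2/c_0\rceil$. Split the columns into $L+2$ equal batches.
>
> 1. If $R_0<\ell^2$, collapse. Join rows $w\ne w'$ when $\widehat\Sigma_{ww'}/\gamma>1/2$. Match each vertex to a row with the same multiset of neighbor degrees, and stop.
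> 2. If $s\ge n^{1/3}$, let the columns of $F$ be the indicator vectors of the seeds, and those of $\widehat F$ the indicator vectors of their rows.
> 3. If $s<n^{1/3}$, compute the vector $\widehat\mu$ of row means of one batch, and set
> $$\widehat d_w=\frac1n\sum_vd_v+\frac{(N\widehat\mu)_w}{\theta\alpha\kappa},\qquad F_{vi}=\mathbb 1\{\lfloor d_v/r\rfloor=i\},\qquad\widehat F_{wi}=\mathbb 1\{\lfloor\widehat d_w/r\rfloor=i\}.$$
> 4. Set $\widehat\pi=\mathrm{Refine}(F,\widehat F)$.
> 5. Repeat $L$ times: replace $\widehat\pi$ by $\mathrm{Refine}(I,\widehat P)$, where $\widehat P_{wv}=\mathbb 1\{\widehat\pi(v)=w\}$.
>
> **Output:** $\widehat\pi$.

With access to $B$, the parameters $\beta$ and $t$ need not be known, apart from the sign of $t$. Errors of size $n^{-2}$ in them do not affect any estimate in the proof. We can therefore run the algorithm over a grid of that mesh in $[-n,n]\times(-4,4)$, and keep the output with the largest objective in Proposition 1.

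### 3.3 A barrier for arbitrary graphs

Consider the model (1) on any graph with maximum degree $\Delta$. For a partition $\mathcal Q$ of $[n]$, let $\Pi$ be the orthogonal projection onto the vectors that are constant on its cells.

We call $\mathcal Q$ *$R$-equitable* if each cell has size one or at least $\ell^2$, and for all $v,v'$ in a common cell,

$$|\mathbb Eh_v-\mathbb Eh_{v'}|\le R/\Delta,\qquad\|\Pi(A_v-A_{v'})\|\le R,\qquad\|(I-\Pi)A\|\le R\sqrt\Delta.\tag{4}$$

The first two conditions say that row sums and covariance profiles cannot split a cell at accuracy $R/\Delta$. The third excludes large singular values that the partition misses. The next theorem shows that no other query can then split a cell.

**Theorem 2.** *Suppose that $\Delta\ge n^{c_0}$, $|\theta|\Delta\le4-c_0$ and $\max_v|\beta_v|\le1/c_0$. Let $\mathcal Q$ be $R$-equitable with $1\le R\le\Delta^{2/3}$. Let $\pi$ be uniform on the group $H$ of permutations that preserve every cell, and let $\bar\mu=\mathbb E_\pi\mu^\pi$. For all $\epsilon,D>0$ and $n\ge n_0(c_0,\epsilon,D)$, the following hold.*

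1. *For every $\phi:\{0,1\}^n\to[0,1]$,*
$$\mathbb P\Big(|\mu^\pi(\phi)-\bar\mu(\phi)|>n^\epsilon\frac R\Delta\sqrt{\operatorname{Var}_{\bar\mu}\phi}+n^{-D}\Big)\le n^{-D}.$$
2. *If $m\le n^{-\epsilon}\Delta^2/R^2$, there is a $\mathrm{VSTAT}(m)$ oracle against which the output of every algorithm making at most $n^D$ queries agrees, with probability at least $1-1/n$, with a random variable independent of $\pi$.*

Bounding high moments of the answer to one query is a known route to such lower bounds (Feldman et al., 2018; Dudeja and Hsu, 2021). Here the hidden object is a permutation and the reference law $\bar\mu$ is not a product measure. We condition on the cell sums, use exchanges of spins to control the low-degree part of a query, and show that its high-degree part is negligible.

The theorem also shows that the gain in dense graphs requires informative row sums.

**Corollary 1.** *Let $s=0$, $\theta=t/d$ and $d\ge n^{c_0}$. Suppose that either*

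- *$A\sim G(n,p)$ as in (2) and $\beta_v=-\theta d_v/2$; or*
- *$A$ is any $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$, and $\beta_v=\beta$.*

*If $m\le n^{-\epsilon}d^2$, there is a $\mathrm{VSTAT}(m)$ oracle against which every algorithm making at most $n^D$ queries correctly matches at most $n^\epsilon$ vertices, with probability $1-o(1)$.*

The first case equalizes the marginals of the rows, as the simulations of Arroyo et al. (2020) aim to do. It implies that a statistical query method that must succeed for arbitrary bounded fields needs $d^{2-o(1)}$ columns at every density in (2).

### 3.4 The value of seeds

Equation (3) shows that seeds change the exponent only when their number exceeds both $n^{1/3}$ and $n/d$. Beyond that point the sample size falls as $nd/s$. It reaches the information-theoretic order, up to logarithms, when $s\asymp n$.

Seeds can also be guessed. Running Algorithm 1 for all $n^s$ possible images of $s$ vertices, and selecting by Proposition 1, gives an unseeded method with running time $n^{s+O(1)}$ and the sample size of Theorem 1 for $s$ seeds.

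## 4 Conclusion

Matching a random graph to a bipartite network takes far fewer columns than estimating its edges. How much of this advantage is available to statistical query algorithms depends on the density. Without seeds, none of it is available below degree $n^{2/3}$, and a factor $d/n^{2/3}$ is available above, up to factors $n^{o(1)}$. Our results do not cover low temperatures, bounded degrees or a noisy unipartite graph. It is also open whether the same barrier holds for low-degree polynomials of the samples.

## Appendix

We first collect two tools. For $g:\{0,1\}^n\to\mathbb R$, let $\partial_jg$ be the value of $g$ with $x_j=1$ minus its value with $x_j=0$.

Consider (1) with $\theta A$ replaced by any symmetric matrix $J$ with zero diagonal. Suppose that the fields are bounded and that $\max_u\sum_v|J_{uv}|\le4-c$. In $\pm1$ coordinates the interaction matrix is $J/4$, so Dobrushin's condition holds. By Götze et al. (2019), in the form of Corollary 3.8 of Adamczak et al. (2019),

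$$\|g(X)-\mathbb Eg(X)\|_{L^q}\le C\sqrt q\,\big\|\,\|\partial g(X)\|\,\big\|_{L^q}\qquad\text{for all }g\text{ and all }q\ge2.\tag{5}$$

In particular, $z^\top(X-\mathbb EX)$ is sub-Gaussian with scale $C\|z\|$, and $\Sigma=\operatorname{Cov}(X)$ satisfies $\|\Sigma\|\le C$.

Conditioning on all coordinates but one gives

$$\mathbb E[(X_j-\sigma(h_j))\,g(X)]=\mathbb E[\sigma'(h_j)\,\partial_jg(X)].\tag{6}$$

## A Proof of Theorem 1, part 1

The first lemma contains the facts about the random graph needed for both parts of the theorem.

Given an integer $1\le r\le\sqrt d/\ell^2$, let $V_i=\{v:\lfloor d_v/r\rfloor=i\}$, let $F$ be the indicator matrix of these classes, and put $K=\sqrt{d\ell}/r$. Let $\mathcal Q$ be the partition whose cells are the sets $V_i'=V_i\setminus[s]$ of size at least $\ell^2$, with all remaining vertices as singletons.

**Lemma 1.** *With probability $1-o(1)$, the following hold for all $v\ne v'$, where $y=A_v-A_{v'}$.*

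- *(a) $|d_v-d|\le C\sqrt{d\ell}$, $\ A_v^\top A_{v'}\le C(pd+\ell)$, $\ \|y\|^2\ge d/2$ and $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$. The sum $\sum_{j\le s}y_j^2$ is at most $C(ps+\ell)$, and is at least $ps/2$ if $ps\ge\ell^2$.*
- *(b) At most $Cn/\sqrt d$ vertices have any given degree.*
- *(c) $|\sum_jy_j(d_j-d)|\le Cd\ell$ and $\|F^\top y\|^2\ge d/8$.*
- *(d) $\|\Pi y\|^2\le C\ell^4(1+pK+ps)$.*

*Proof.* The spectral bound is Theorem 5.2 of Lei and Rinaldo (2015). The rest of (a) follows from Chernoff's inequality. In particular, at most $CK$ classes are nonempty.

*Degree counts.* Split $[n]$ into halves. Given the edges inside one half, the degrees of its vertices are independent shifted binomial variables. Each such variable $Z$ satisfies

$$\mathbb P(Z=k)\le C/\sqrt d,\qquad\mathbb P(Z=k-1)\le2\,\mathbb P(Z=k)+e^{-cd}.$$

For the second bound, use the ratio of consecutive binomial probabilities up to $1.1$ times the mean, and a tail bound beyond it. Chernoff's inequality in each half gives (b). It also gives

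$$n_{k-1}\le C(n_k+\ell)\quad\text{for all }k,\tag{7}$$

where $n_k$ is the number of unseeded vertices of degree $k$.

*Neighbors in a class.* Fix $v$, and let

$$U_i=\{j\ne v:\lfloor(d_j-A_{vj}+1)/r\rfloor=i\},\qquad U_i'=U_i\setminus[s].$$

These sets are independent of the edges at $v$, and $v$ has the same neighbors in $U_i$ as in $V_i$. Moreover $U_i\subset V_i\cup\{j:d_j=ir-1\}$. Hence $|U_i|\le Crn/\sqrt d$ by (b), and $|U_i'|\le C\ell|V_i'|$ for nonempty $V_i'$ by (7).

Apply Chernoff's inequality to $\sum_{j\in U_i}A_{vj}$ and to $\sum_i\sum_{j\in U_i'}A_{vj}/|U_i'|$. Both are conditionally sums of independent variables in $[0,1]$. We obtain

$$\max_i\sum_{j\in V_i}A_{vj}\le Cr\sqrt d,\qquad\sum_i\sum_{j\in V_i'}\frac{A_{vj}}{|V_i'|}\le C\ell(pK+\ell).\tag{8}$$

*Symmetrization.* Fix $v\ne v'$. Condition on $A_{vv'}$, on the edges avoiding $v$ and $v'$, and on $A_{vj}+A_{v'j}$ for every other $j$. This fixes the degrees and classes of all the other vertices. Their nonzero coordinates $y_j$ become independent uniform signs.

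Hoeffding's inequality gives the first claim of (c). It also gives

$$\Big(\sum_{j\in V_i'}y_j\Big)^2\le C\ell\sum_{j\in V_i'}y_j^2.$$

In both bounds, the coordinates $v,v'$ only affect the constant. Whether or not $V_i'$ is split into singletons, it therefore contributes at most $C\ell^2\sum_{j\in V_i'}y_j^2/|V_i'|$ to $\|\Pi y\|^2$. Together with (8) and (a), this proves (d).

Finally, let $S_i$ and $N_i$ be the sums of $y_j$ and of $y_j^2$ over $V_i\setminus\{v,v'\}$. Conditionally, the $S_i$ are independent, with $\mathbb ES_i^2=N_i$ and $\mathbb ES_i^4\le3N_i^2$. With high probability $\sum_iN_i\ge d/2$, and $\max_iN_i\le Cr\sqrt d$ by (8).

Independent nonnegative variables satisfy $\mathbb P(\sum Z_i\le\mathbb E\sum Z_i-x)\le\exp(-x^2/(2\sum\mathbb EZ_i^2))$ (Maurer, 2003). Thus $\sum_iS_i^2\ge d/4$, except with conditional probability $e^{-c\sqrt d/r}\le e^{-c\ell^2}$. Restoring the coordinates $v,v'$ and taking a union bound completes (c). ∎

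We now fix a graph satisfying Lemma 1, both for $r=1$ and for the value of $r$ in Algorithm 1. The next lemma approximates the first two moments of $X$.

**Lemma 2.** *Let $h_\ast=\beta+t\alpha$. Uniformly in $v\ne v'$:*

- *(a) $\mathbb Eh_v-\mathbb Eh_{v'}=\theta\alpha(d_v-d_{v'})+O(\ell/d)$ and $\mathbb EX_v-\mathbb EX_{v'}=\theta\alpha\kappa(d_v-d_{v'})+O(\ell/d)$. Also, $\sum_u\mathbb E(h_u-h_\ast)^2\le Cn/d$.*
- *(b) $\|\Sigma^\circ_v-\Sigma^\circ_{v'}-\gamma(A_v-A_{v'})\|\le C\ell/d$.*
- *(c) If $p\to0$, then $\Sigma_{vv'}=\gamma A_{vv'}+o(1/d)$.*

*Proof.* (a) Put $\omega=\mathbb EX-\alpha\mathbf 1$, $\eta=A\omega$ and $\delta_v=d_v-d$. Then

$$\mathbb Eh_v-h_\ast=\theta(\alpha\delta_v+\eta_v).\tag{9}$$

By (5), $\|h_v-\mathbb Eh_v\|_{L^4}\le C/\sqrt d$. Since $\omega_v=\mathbb E\sigma(h_v)-\sigma(h_\ast)$ and $\sigma'\le1/4$,

$$|\omega_v|\le\tfrac{|\theta|}4\big(|\delta_v|+(A|\omega|)_v\big)+C/\sqrt d.$$

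The matrix $|\theta|A/4$ has norm at most $1-c$ for both the maximum and the Euclidean norm. Also $\|\delta\|\le C\sqrt{nd}$ by the spectral bound. Hence $\|\omega\|_\infty\le C\sqrt{\ell/d}$ and $\|\omega\|\le C\sqrt{n/d}$. This gives the last claim of (a), and $\|h_v-h_\ast\|_{L^4}\le C\sqrt{\ell/d}$. By Taylor's theorem,

$$\sigma(h_v)=\alpha+\kappa(h_v-h_\ast)+\rho_v,\qquad\|\rho_v\|_{L^2}\le C\ell/d.\tag{10}$$

Taking expectations gives $\omega_j=\kappa\theta(\alpha\delta_j+\eta_j)+O(\ell/d)$. With $y=A_v-A_{v'}$, Lemma 1(c) yields

$$\eta_v-\eta_{v'}=y^\top\omega=\kappa\theta\,y^\top\eta+O(\ell).$$

Let $\Omega=\max_j\eta_j-\min_j\eta_j$. Centering $\eta$ at the midpoint of its range gives

$$|y^\top\eta|\le\Delta\Omega+|d_v-d_{v'}|\,\|\eta\|_\infty\le\Delta\Omega+Cd\ell.$$

Therefore $\Omega\le(1-c)\Omega+C\ell$, so $\Omega\le C\ell$. Now (9) and (10) prove (a).

(b) For $j\ne v$ we have $\Sigma_{jv}=\operatorname{Cov}(X_j,\sigma(h_v))$. For $j=v$, the right side equals $\operatorname{Var}\sigma(h_v)\le C/d$. Since $\|\Sigma\|\le C$, the vector $\operatorname{Cov}(X,\rho_v)$ has norm at most $C\ell/d$. Hence

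$$\|\Sigma^\circ_v-\kappa\theta\Sigma A_v\|\le C\ell/d.\tag{11}$$

Let $z\in\{0,\pm1\}^n$ have at most $4d$ nonzero entries. Summing (11) with weights $z_v$ gives $\|\Sigma^\circ z\|\le C|\theta|\|Az\|+C\ell$. Moreover $\|Az\|\le Cd+p\sqrt n\,|\mathbf 1^\top z|$, and $\Sigma_{jj}=\kappa+O(\sqrt{\ell/d})$. Thus

$$\|\Sigma z-\kappa z\|\le C\ell+C|\mathbf 1^\top z|/\sqrt n.\tag{12}$$

Taking $z=y$ and using (11) again proves (b).

(c) By (6),

$$\Sigma_{vv'}=\mathbb E[\sigma'(h_v)\,\partial_v\sigma(h_{v'})]+\operatorname{Cov}(\sigma(h_v),\sigma(h_{v'})).$$

The first term is $\gamma A_{vv'}+o(1/d)$. By (10), the second is $\kappa^2\theta^2A_v^\top\Sigma A_{v'}+O(\ell d^{-3/2})$. By (12),

$$A_v^\top\Sigma A_{v'}=\kappa A_v^\top A_{v'}+O(\ell\sqrt d+d\sqrt p)=o(d).\qquad∎$$

*Proof of Theorem 1, part 1.* We may assume that $m=\lceil m^\ast\ell^6\rceil$, and we label the rows so that $\pi$ is the identity. Note that $m^\ast=d^2/\max(1,R_0)^2$. Put $\tau=C\sqrt{\ell/m}$.

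*Accuracy of the estimates.* The algorithm uses a batch only through the row means and polynomially many quantities $z^\top\widehat\Sigma^\circ_w$, with $z$ independent of that batch. Let $z'$ be $z$ with coordinate $w$ set to zero. Both $Z=z'^\top(X-\mathbb EX)$ and $X_wZ$ are sub-Gaussian with scale $C\|z\|$. So with probability $1-o(1)$, all the quantities used satisfy

$$|\widehat\mu_w-\mathbb EX_w|\le\tau,\qquad|z^\top(\widehat\Sigma^\circ_w-\Sigma^\circ_w)|\le\tau\|z\|.\tag{13}$$

A $\mathrm{VSTAT}(m)$ oracle gives the same accuracy. Normalize $\|z\|=1$, and query $\mathbb 1\{z'^\top x\le k\}$ for all integers $|k|\le\sqrt n+1$. By Chebyshev's inequality this locates $\mathbb Ez'^\top X$ to within $C$. Truncating $z'^\top X$ at distance $C\sqrt\ell$ from that location changes its covariance with $X_w$ by at most $n^{-10}$. Three bounded queries then estimate the covariance to within $\tau$. The rest of the proof uses only (13).

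*The case $R_0<\ell^2$.* Here $p\to0$ and $\tau=o(1/d)$. By Lemma 2(c), thresholding returns $W$ exactly. By Lemma 1(c) with $r=1$, the multisets of neighbor degrees are all distinct. The output is therefore $\pi$.

From now on $R_0\ge\ell^2$, so that $\tau d\le CR_0\ell^{-5/2}$.

*One refinement.* Write $\widetilde A=AN$, and note that $\|\widetilde A\|\le C\sqrt d$. Suppose that the profiles $a_v$ are at pairwise distance at least $\Gamma$. Averaging Lemma 2(b) over $v'$ shows that the population version of $b_w$ lies within

$$\|(\widehat F-F)^\top\widetilde A_w\|+C\ell\|\widehat F\|$$

of $a_w$. By (13), $\langle a_v,b_w\rangle$ lies within $C\tau d\|\widehat F\|\|a_v\|$ of its population value.

If $b_w$ were equal to $a_w$, the score of vertex $w$ would exceed that of $v$ by $\frac12\|a_v-a_w\|^2$. Since $\|a_v\|\le\|a_w\|+\|a_v-a_w\|$, row $w$ selects correctly whenever

$$\|(\widehat F-F)^\top\widetilde A_w\|+C\|\widehat F\|\Big(\ell+\tau d\Big(1+\frac{\|a_w\|}\Gamma\Big)\Big)<\frac\Gamma2.\tag{14}$$

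*Step 4 with seeds.* If $s\ge n^{1/3}$, then $\widehat F=F$ has norm one, and we may take $\Gamma^2=ps/2\asymp R_0^2$. Since $\sum_w\|a_w\|^2\le Cds$, all but $o(n)$ rows have $\|a_w\|\le\sqrt\ell\,\Gamma$. These rows satisfy (14).

*Step 4 with degrees.* If $s<n^{1/3}$, then $r\asymp R_0$, and we may take $\Gamma^2=d/8$. By Lemma 2(a),

$$|\widehat d_w-d_w|\le C(\ell+\tau d)\le Cr/\ell.$$

A misclassified vertex thus has one of at most $CKr/\ell$ degrees. By Lemma 1(b), $\|\widehat F-F\|_F^2\le Cn/\sqrt\ell$. Hence

$$\sum_w\|(\widehat F-F)^\top\widetilde A_w\|^2\le Cnd/\sqrt\ell,\qquad\sum_w\|a_w\|^2\le Cnd.$$

So for all but $o(n)$ rows, the first term of (14) is at most $\Gamma/4$ and $\|a_w\|\le\sqrt\ell\,\Gamma$.

The squared norm $\|\widehat F\|^2$ is the size of the largest estimated class. It is at most $Crn/\sqrt d\le Cd/r^2$, because $r^3\asymp d^{3/2}/n$. The second term of (14) is therefore $o(\sqrt d)$ for these rows.

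In both cases Step 4 makes $o(n)$ errors.

*Step 5.* Let $S$ be the current set of mismatched vertices, with $|S|=o(n)$. Now $\Gamma^2=d/2$, $\|\widehat P\|=1$ and $\|a_w\|\le C\sqrt d$. Since $R_0\le\sqrt d$, the second term of (14) is $o(\sqrt d)$. The square of the first term is at most

$$4\sum_{j\in S}\widetilde A_{jw}^2\le4\big|((A-p\mathbf 1\mathbf 1^\top)\mathbf 1_S)_w\big|+o(d).$$

Thus (14) holds unless the absolute value exceeds $d/100$. By the spectral bound, this happens for at most $C|S|/d$ rows. Each round multiplies the number of errors by at most $C/d$, and $n(C/d)^L<1$. ∎

## B Proof of Theorem 1, part 2

Take the partition $\mathcal Q$ of Lemma 1 with $r=\lceil\sqrt d\,n^{-1/3}\rceil$. Then $r\le1+R_0$ and $K\le n^{1/3}\sqrt\ell$. Put $R=\ell^3\max(1,R_0)$. Since $\Delta=(1+o(1))d$ and $R_0\le\sqrt d$, we have $R\le\Delta^{2/3}$.

The first two conditions in (4) follow from Lemma 2(a) and Lemma 1(d). The third follows from Lemma 1(a), because $(I-\Pi)\mathbf 1=0$. Hence $\mathcal Q$ is $R$-equitable, and $\Delta^2/R^2\asymp m^\ast/\ell^6$.

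Reveal the set $\pi(Q)$ for every cell $Q$. This includes the seeds and can only help the algorithm. After the rows are relabeled, $\pi$ is uniform on $H$. Apply Theorem 2 with $\epsilon/2$ and a smaller $c_0$. With probability $1-o(1)$, the output agrees with a guess independent of $\pi$.

Such a guess matches at most one vertex per cell in expectation. Apart from the seeds there are at most $CK\ell^2\le n^{1/3}\ell^3$ cells. Markov's inequality completes the proof. ∎

## C Proof of Proposition 1

We need a lower bound on the variance of a quadratic form.

**Lemma 3.** *Under the conditions of (5), every symmetric $M$ with zero diagonal satisfies $\operatorname{Var}(X^\top MX)\ge c\|M\|_F^2$.*

*Proof.* Put $\zeta_j=X_j-\sigma(h_j)$ and $\mathcal Lg=\sum_j\zeta_j\partial_jg$. By (6), $\mathbb E\mathcal Lg=0$ and $\mathbb E[g\mathcal Lg]\ge c\,\mathbb E\|\partial g\|^2$. Cauchy–Schwarz and (5) give

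$$\operatorname{Var}g\ge c\,\frac{(\mathbb E\|\partial g\|^2)^2}{\mathbb E\|\partial\mathcal Lg\|^2}.\tag{15}$$

We have $|\partial_i\zeta_j|\le\mathbb 1\{i=j\}+|J_{ij}|$, and the matrix on the right has bounded norm. Taking $g$ linear gives $\operatorname{Var}(z^\top X)\ge c\|z\|^2$, while (5) gives $\mathbb E(z^\top\zeta)^2\le C\|z\|^2$.

For $g=\frac12x^\top Mx$ it follows that $\mathbb E\|\partial g\|^2=\mathbb E\|MX\|^2\ge c\|M\|_F^2$. Also,

$$|\partial_i\mathcal Lg|\le|(M\zeta)_i|+\sum_j|\partial_i\zeta_j|\big(|(MX)_j|+|M_{ij}|\big).$$

Hence $\mathbb E\|\partial\mathcal Lg\|^2\le C(\|M\|_F^2+\mathbb E\|MX\|^2)$, and (15) gives the claim. ∎

*Proof of Proposition 1.* Take $\pi$ to be the identity. A permutation $\pi'$ that moves $k$ vertices moves at least $k(n-2)/2$ pairs. These contain at least $k(n-2)/6$ disjoint couples $\{e,\pi'(e)\}$. The two entries of $A$ in each couple differ independently with probability at least $p$. By Chernoff's inequality and a union bound over at most $n^k$ permutations, with probability $1-o(1)$ we have $\|A^{\pi'}-A\|_F^2\ge ckd$ for all $\pi'$.

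Let $g=\log(\mu^{\pi'}/\mu)=\frac\theta2x^\top(A^{\pi'}-A)x$ and $\Psi(\lambda)=\log\mathbb Ee^{\lambda g(X)}$. Then $\Psi(0)=\Psi(1)=0$. For $\lambda\in[0,1]$, $\Psi''(\lambda)$ is the variance of $g$ under the Ising model with interaction $\theta((1-\lambda)A+\lambda A^{\pi'})$. Lemma 3 gives $\Psi''\ge ck/d$, so $\Psi(1/2)\le-ck/d$.

The objective at $\pi'$ therefore reaches that of the truth with probability at most $e^{-cmk/d}$. If $m\ge Cd\ell$, the sum over all $\pi'$ other than the identity is $o(1)$.

For the converse, the chain rule, convexity and Lemma 2(a) give

$$\mathrm{KL}\big(\mu\,\|\,\mathrm{Ber}(\alpha)^{\otimes n}\big)\le\sum_v\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(h_v))\,\|\,\mathrm{Ber}(\alpha)\big)\le Cn/d.$$

Given $A$ and the seeds, the information in $B$ about $\pi$ is thus at most $Cmn/d$. Since $\log(n-s)!\ge cn\ell$, Fano's inequality completes part 1.

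For part 2, condition on all entries of $W$ except $W_e$. The two possible laws of a column have likelihood ratio $1+O(1/d)$, so their divergence is $O(d^{-2})$. By Pinsker's inequality, the two laws of $B$ are within $C\sqrt m/d$ in total variation. ∎

## D Proof of Theorem 2

In this section constants may also depend on the fixed integers $k$ and $q$.

Let $T=(\sum_{v\in Q}X_v)_{Q\in\mathcal Q}$ be the vector of cell sums. It has the same law under every $\mu^\pi$ with $\pi\in H$. Under $\bar\mu$, the configuration is uniform given $T$. Write $X_S=\prod_{v\in S}X_v$, and define

$$\Lambda=\Delta^{-1}+\max\{|h_u-h_{u'}|:u,u'\text{ in a common cell}\}.$$

Then $\Lambda\le C$. By (4) and the sub-Gaussian bound,

$$\|\Lambda\|_{L^q}\le C\big(R/\Delta+\sqrt{\ell/\Delta}\big)\le C\Delta^{-1/3}.\tag{16}$$

The first lemma says that, given $T$, small sets of spins in the same cells have nearly the same moments. Its proof uses exchangeable pairs in the manner of Chatterjee (2007).

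**Lemma 4.** *Let $M(T)$ be the maximum of $|\mathbb E[X_S-X_{S'}\mid T]|$ over sets $S,S'$ of size at most $k$ in the same orbit of $H$. For fixed $k$ and $\epsilon>0$ and all large $n$, we have $\|M(T)\|_{L^2}\le n^\epsilon R/\Delta$.*

*Proof.* Let $u\ne u'$ lie in a common cell. Given $X_u+X_{u'}=1$ and all other spins, the log odds of $X_u=1$ are $\lambda=h_u-h_{u'}+O(1/\Delta)$. Hence, for every $f$ that is invariant under exchanging $x_u$ and $x_{u'}$,

$$\mathbb E[(X_u-X_{u'})f]=\mathbb E[(X_u-X_{u'})^2\tanh(\lambda/2)f].\tag{17}$$

Since $\tanh x=x+O(|x|^3)$, (16) gives

$$\big\|\tanh(\lambda/2)-\tfrac12(h_u-h_{u'})\big\|_{L^q}\le C/\Delta.\tag{18}$$

Fix $v\ne v'$ in a common cell, and a set $S$ of fewer than $k$ other vertices. Refine $\mathcal Q$ by making the vertices of $S\cup\{v,v'\}$ singletons. Let $T'$ and $\Pi'$ be the cell sums and the projection of the refined partition. Both $T$ and $X_S(X_v-X_{v'})^2$ are functions of $T'$. So (17) and (18) give

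$$\big\|\mathbb E[(X_v-X_{v'})X_S\mid T]\big\|_{L^q}\le\big\|\mathbb E[h_v-h_{v'}\mid T']\big\|_{L^q}+C/\Delta.\tag{19}$$

Put $y=A_v-A_{v'}$ and $z=(I-\Pi')y$. Then $\|z\|^2\le2\Delta$ and $\sum_u|z_u|\le4\Delta$, and

$$h_v-h_{v'}=\mathbb E(h_v-h_{v'})+\theta(\Pi'y)^\top(X-\mathbb EX)+\theta z^\top(X-\mathbb EX).\tag{20}$$

The first term is at most $R/\Delta$ in absolute value.

For the second term, let $y^0$ be $y$ with the coordinates in $S\cup\{v,v'\}$ set to zero. The refinement removes at most half of any non-singleton cell, so $\|\Pi'y^0\|^2\le2\|\Pi y^0\|^2$. Since $\|y-y^0\|\le C$, we get $\|\Pi'y\|\le CR$. By (5), the second term has $L^q$ norm at most $CR/\Delta$.

The third term is larger, and we must use the conditioning on $T'$. Since $\Pi'z=0$,

$$z^\top X=\sum_{u,u'}z_u\Pi'_{uu'}(X_u-X_{u'}).$$

Apply (17) and (18) to each summand. This shows that $\mathbb E[z^\top X\mid T']$ is within $C\sum_u|z_u|/\Delta\le C$ of $\mathbb E[g(X)\mid T']$ in $L^q$, where

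$$g(x)=\varphi(x)^\top h(x),\qquad\varphi(x)=\frac12\sum_{u,u'}z_u\Pi'_{uu'}(x_u-x_{u'})^2(e_u-e_{u'}).$$

Here $h(x)$ is the vector of local fields and $e_u$ is a standard basis vector. Consequently,

$$\big\|\mathbb E[z^\top(X-\mathbb EX)\mid T']\big\|_{L^q}\le\|g-\mathbb Eg\|_{L^q}+C.$$

For every $x$ we have $\Pi\varphi(x)=0$ and $\|\varphi(x)\|\le\|z\|$. Flipping $x_j$ changes $h$ by $\pm\theta A_j$. It changes only those summands of $\varphi$ with $u=j$ or $u'=j$. Therefore

$$|\partial_jg|\le|\theta|\,|(A\varphi)_j|+C\Lambda\big(|z_j|+(\Pi'|z|)_j\big).$$

By the third condition in (4),

$$\|\partial g\|\le\big(|\theta|R\sqrt\Delta+C\Lambda\big)\|z\|\le CR+C\Lambda\sqrt\Delta.$$

Now (5) and (16) give $\|g-\mathbb Eg\|_{L^q}\le CR\sqrt\ell$. Combining the three terms of (20), the right side of (19) is at most $CR\sqrt\ell/\Delta$.

Two sets of size at most $k$ in the same orbit are joined by at most $k$ replacements of a vertex by another in its cell. There are at most $Cn^{k+1}$ triples $(v,v',S)$. Hence $\|M(T)\|_{L^2}\le Cn^{(k+1)/q}R\sqrt\ell/\Delta$. Taking $q$ large proves the lemma. ∎

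Next fix a value of $T$. Give the functions on $\{x:T(x)=T\}$ the norm $\|\cdot\|_T$ of the uniform probability measure. For such a function $\psi$, put

$$f_\psi(\pi)=\mathbb E[\psi(X^\pi)\mid T,\pi].$$

We use the classical decomposition of functions on a slice of the cube, applied in each cell (Young's rule; see Sagan, 2001, and Filmus and Mossel, 2019). For $\mathbf j=(j_Q)$ with $0\le j_Q\le\min(T_Q,|Q|-T_Q)$, write $|\mathbf j|=\sum_Qj_Q$. An *elementary product of type $\mathbf j$* is a polynomial

$$\prod_{i=1}^{|\mathbf j|}(x_{u_i}-x_{u_i'}),$$

where the pairs are disjoint and $j_Q$ of them lie inside each cell $Q$. The facts we need are these:

- The polynomials spanned by the elementary products of type $\mathbf j$ form an absolutely irreducible representation of $H$.
- Different types give non-isomorphic representations.
- Their restrictions $U_{\mathbf j}$ to $\{x:T(x)=T\}$ form an orthogonal decomposition of all functions on that set.

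Let $\phi_j$ be the projection of $\phi$ onto the sum of the spaces $U_{\mathbf j}$ with $|\mathbf j|=j$. Then $\phi_0=\bar\mu(\phi\mid T)$.

The means $\mathbb EX_v$ lie in $[2c_1,1-2c_1]$ for some $c_1>0$. Call $T$ *balanced* if $T_Q/|Q|\in[c_1,1-c_1]$ for every non-singleton cell. These cells have size at least $\ell^2$, so

$$\mathbb P(T\text{ is not balanced})\le2ne^{-c\ell^2}.\tag{21}$$

The next two lemmas bound the low-degree and the high-degree parts of a query.

**Lemma 5.** *If $T$ is balanced, $1\le j\le k$ and $q$ is even, then $(\mathbb E_\pi f_{\phi_j}^q)^{1/q}\le CM(T)\|\phi_j\|_T$.*

*Proof.* Write $\phi_j(x)=\sum_{\mathbf w\in[n]^j}\Phi_{\mathbf w}x_{w_1}\cdots x_{w_j}$, where $\Phi$ is a combination of the symmetric coefficient tensors of elementary products. Then $\Phi$ vanishes when two indices coincide. Its sum in any one index over any cell is zero.

By Schur's lemma, on each type the map from tensors to functions is a multiple of an isometry. Different types are orthogonal on both sides. For an elementary product, the tensor has squared Euclidean norm at most $2^j$. The function has squared norm equal to the uniform probability that all its pairs are discordant, which is at least $c$ for balanced $T$. Hence $\|\Phi\|\le C\|\phi_j\|_T$.

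For a tuple $\mathbf v$ of distinct vertices, let $\xi_{\mathbf v}$ be $\mathbb E[X_{v_1}\cdots X_{v_j}\mid T]$ minus its average over the orbit of $\mathbf v$. Set $\xi_{\mathbf v}=0$ for other tuples. Then $|\xi_{\mathbf v}|\le M(T)$. Since $\Phi$ sums to zero on every orbit,

$$f_{\phi_j}(\pi)=\sum_{\mathbf w}\Phi_{\mathbf w}\,\xi_{\pi^{-1}\mathbf w}.$$

Taking the $q$-th moment gives

$$\mathbb E_\pi f_{\phi_j}^q=\sum_{\mathbf w\in[n]^{jq}}\Phi^{\otimes q}_{\mathbf w}\,\Xi(\mathbf w),\qquad\Xi(\mathbf w)=\mathbb E_\pi\,\xi^{\otimes q}_{\pi^{-1}\mathbf w}.$$

The function $\Xi$ is bounded by $M(T)^q$. It depends only on the cells of the $jq$ indices and on which indices are equal. Möbius inversion on the set partitions $\mathcal R$ of $[jq]$ gives

$$\Xi(\mathbf w)=\sum_{\mathcal R}\mathbb 1\{\mathbf w\text{ is constant on each block of }\mathcal R\}\,\Xi_{\mathcal R}(\mathbf w),$$

where $|\Xi_{\mathcal R}|\le CM(T)^q$ and $\Xi_{\mathcal R}$ depends only on the cells of the indices.

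If $\mathcal R$ has a singleton block, summing that index over each cell shows that its contribution is zero. If a block contains two indices of the same factor $\Phi$, the contribution is again zero.

In the remaining case, every summation index occurs in at least two factors. Sum the indices one at a time, using $\sum_w\prod_{i\in I}|b_i(w)|\le\prod_{i\in I}\|b_i\|$ for $|I|\ge2$. This bounds the contribution by $CM(T)^q\|\Phi\|^q$. The number of partitions $\mathcal R$ is bounded, and the lemma follows. ∎

**Lemma 6.** *For every $T$, the function $\phi_{>k}=\sum_{j>k}\phi_j$ satisfies $\mathbb E_\pi f_{\phi_{>k}}^2\le C\,\mathbb E[\Lambda^k\mid T]$.*

*Proof.* The quadratic form $\psi\mapsto\mathbb E_\pi f_\psi^2$ is invariant under $H$. By Schur's lemma it has no cross terms between different spaces $U_{\mathbf j}$, and on each of them it is a multiple of $\|\psi\|_T^2$. Since $\|\phi_{>k}\|_T\le1$, it suffices to prove

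$$\mathbb E_\pi f_\psi^2\le C\,\mathbb E[\Lambda^k\mid T]\,\|\psi\|_T^2\tag{22}$$

for every elementary product $\psi$ with more than $k$ factors, with $C$ independent of the number of factors.

Select $k$ of its pairs. Condition on the sum within each selected pair and on all other spins. This determines $T$ and $\psi^2\in\{0,1\}$.

If $\psi^2=1$, the differences $\chi_1,\dots,\chi_k\in\{\pm1\}$ within the selected pairs have law proportional to $e^{G(\chi)}$. Here $G$ is a multilinear quadratic polynomial without constant term. Its linear coefficients are $O(\Lambda)$, and its quadratic coefficients are $O(1/\Delta)=O(\Lambda)$. These bounds hold with $\Lambda$ evaluated at any configuration consistent with the conditioning.

Under uniform signs, $G^i$ is orthogonal to $\chi_1\cdots\chi_k$ whenever $2i<k$, and $e^G$ has mean at least one. Expanding the exponential and using $\Lambda\le C$, the conditional mean of $\chi_1\cdots\chi_k$ is $O(\Lambda^{k/2})$. Hence

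$$|\mathbb E[\psi(X)\mid T]|\le C\,\mathbb E[\psi(X)^2\Lambda^{k/2}\mid T].$$

For each $\pi\in H$, the function $x\mapsto\psi(x^\pi)$ is again an elementary product. Cauchy–Schwarz therefore gives

$$f_\psi(\pi)^2\le C\,\mathbb E[\psi(X^\pi)^2\mid T,\pi]\;\mathbb E[\Lambda^k\mid T].$$

The average over $\pi$ of the first expectation is $\|\psi\|_T^2$. This proves (22). ∎

*Proof of Theorem 2, part 1.* We have

$$\mu^\pi(\phi)-\bar\mu(\phi)=\mathbb E_T\Big[\sum_{j=1}^kf_{\phi_j}(\pi)+f_{\phi_{>k}}(\pi)\Big].$$

The expression in brackets is at most one in absolute value. By (21), unbalanced values of $T$ contribute at most $n^{-D}/2$.

Over balanced $T$, Lemma 6 and (16) show that the high-degree contribution has second moment at most $C\Delta^{-k/3}$. Choose $k$ with $c_0k/3>3D$. Then this contribution exceeds $n^{-D}/2$ in absolute value with probability at most $n^{-D}/2$.

For the low-degree contribution, use Minkowski's inequality, Lemma 5 and Cauchy–Schwarz. Its $L^q$ norm is at most

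$$C\,\mathbb E_T\Big[M(T)\sqrt{\operatorname{Var}_{\bar\mu}(\phi\mid T)}\Big]\le C\|M(T)\|_{L^2}\sqrt{\operatorname{Var}_{\bar\mu}\phi}.$$

Apply Lemma 4 with $\epsilon/2$, and then Markov's inequality with an even $q>2D/\epsilon$. This proves part 1. ∎

*Proof of Theorem 2, part 2.* Let the oracle answer $\bar\mu(\phi)$ whenever that value is admissible, and $\mu^\pi(\phi)$ otherwise.

Apply part 1 with $\epsilon/4$ and $D+3$. Put $\eta=n^{\epsilon/4}R/\Delta=o(m^{-1/2})$, $P=\mu^\pi(\phi)$ and $x=|P-\bar\mu(\phi)|$. Since $\operatorname{Var}_{\bar\mu}\phi\le P(1-P)+x$, with probability at least $1-n^{-D-3}$ we have

$$x\le\eta\sqrt{P(1-P)}+\eta\sqrt x+n^{-3}.$$

This implies $x\le2\eta\sqrt{P(1-P)}+\eta^2+2n^{-3}$. As $m\le n^2$, the answer $\bar\mu(\phi)$ is then admissible.

Now run the algorithm with every query answered by $\bar\mu$. The queries and the output of this run are independent of $\pi$. By a union bound over its at most $n^D$ queries, it coincides with the actual run with probability at least $1-1/n$. ∎

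## E Proof of Corollary 1

Take the partition with one cell. In both cases $\|(I-\Pi)A\|\le C\sqrt d$ and

$$\|\Pi(A_v-A_{v'})\|=|d_v-d_{v'}|/\sqrt n\le C\sqrt\ell,$$

with probability $1-o(1)$ in the first case.

In the first case $\mu$ is invariant under $x\mapsto\mathbf 1-x$. Thus $\mathbb EX_v=1/2$ and $\mathbb Eh_v=0$ for all $v$.

In the second case, put $\omega=\mathbb EX-\alpha\mathbf 1$, so that $\mathbb Eh_v-h_\ast=\theta(A\omega)_v$. By Taylor's theorem and (5), $\mathbb E\sigma(h_v)=\sigma(\mathbb Eh_v)+O(1/d)$. Hence $\|\omega\|_\infty\le\frac{|t|}4\|\omega\|_\infty+C/d$, which gives $\mathbb Eh_v=h_\ast+O(1/d)$.

The partition is therefore $\ell$-equitable in both cases. By Theorem 2, the output agrees with probability $1-o(1)$ with a guess independent of $\pi$. Such a guess matches one vertex in expectation, and Markov's inequality completes the proof. ∎
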